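# A two-stream instability for heavy ball methods: Loss spikes, critical friction, and exponential width

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Kungurtsev and Mondelli proved that networks trained by the stochastic heavy ball method follow their mean-field limit on bounded time intervals, and asked how far the dependence on time can be improved. For gradient flow, fast decay of the limiting risk is now known to make the approximation uniform in time. We determine the width that such a guarantee needs under momentum.

We construct a two-layer problem with three data points whose mean-field risk is *exactly zero* after a fixed time, for every small friction $\gamma$. At that time, a network of width $n$ has risk $O(1/n)$. If $\gamma\log n$ lies below an explicit threshold, its risk later returns to a positive constant, however small the step size. Above the threshold, we find the exact exponent of the largest subsequent risk. The cause is the two-stream instability of plasma physics. We also prove a general, dimension-free upper bound that is uniform in time. Together, the results show that, for problems whose limit fits quickly with bounded output weights, the worst-case width is $e^{\Theta(1/\gamma)}$.

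## 1 Introduction

Mean-field theory replaces the training of a wide network by an evolution equation for the law of one neuron (Mei et al., 2018; Chizat and Bach, 2018). A guarantee for this equation is useful only while networks of reasonable width follow it. Wu et al. (2022) quantified the approximation for the stochastic heavy ball method (SHB). With friction $\gamma$ and width $n$, their error up to time $T$ is $K(\gamma,T)\sqrt{\log n/n}$, plus a term that vanishes with the step size. Their constant is doubly exponential in $T$, and they leave its improvement open. They also ask how momentum changes the fluctuations around the limit.

Without momentum, the limiting risk controls these fluctuations. Glasgow and Bruna (2026) proved a bound that is uniform in time whenever the square root of the excess risk is integrable. The extreme case is elementary: if the limit has zero risk at time $t_0$, the finite network has risk $O(1/n)$ at $t_0$, and gradient flow cannot increase it.

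With momentum, the neurons can keep moving after the data have been fitted. We show that this motion can be exponentially unstable, although it takes place inside the set of global minimizers. We prove three results.

1. On a fixed problem, the limit has zero risk after a time $t_0$ (Proposition 4.1), while the finite network has a sharp transition at $\gamma\log n=2\Lambda$, for an explicit $\Lambda>0$ (Theorem 5.1). Below this value its risk returns to a constant. Above it, the largest risk after $t_0$ is $n^{-1+o(1)}e^{2\Lambda/\gamma}$.

2. For general two-layer problems with the square loss, the squared output error in continuous time is at most $Cn^{-1}\exp(C\int\mathcal E^{1/4}dt)$. Here $\mathcal E$ dominates the risk *and* the squared speed of the limiting neurons (Theorem 6.1).

3. The two bounds match. The required width is $e^{\Theta(1/\gamma)}$, the speed cannot be omitted from $\mathcal E$, and the exponent $1/4$ is optimal (Section 7).

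**Organization of the paper.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 present the example at infinite and finite width. Section 6 gives the upper bound, Section 7 compares the two, and Section 8 lists what remains open. Proofs are in the appendices.

## 2 Related work

**Mean-field limits with momentum.** Krichene et al. (2020) introduced the limit for the heavy ball method, and Wu et al. (2022) made it quantitative. With added Brownian noise, uniform-in-time estimates follow from contractivity or functional inequalities (Schuh, 2022; Chen et al., 2024). Our dynamics has no added noise.

**Long-time approximation without momentum.** The analyses of Chen et al. (2020), Glasgow et al. (2025) and Glasgow and Bruna (2026) split the Hessian into a term proportional to the residual and a positive semidefinite interaction. Under gradient flow, only the first can amplify an error. The closest lower bound is by Wang and Yang (2026). They show that a limiting loss of order $t^{-c}$, with $c<2$, permits an error that decays only as a power of $\log n$. Their instability is driven by the residual, and their finite network fits earlier than its limit. In our example the residual is zero, the positive semidefinite term drives the growth, and the finite network loses a fit it had reached.

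**Instabilities of second-order dynamics.** The two-stream instability is classical (Bohm and Gross, 1949), as is the passage from linear to nonlinear instability (Guo and Strauss, 1995). Han-Kwan and Nguyen (2016) showed that mean-field approximation breaks down at times of order $\log n$ near unstable Vlasov equilibria. We borrow this mechanism. Our task is to produce it in a network that starts at rest and trains both layers, and to quantify its competition with friction.

In optimization, Attia and Koren (2021) proved that Nesterov's method can be exponentially sensitive on convex objectives. Loss spikes under momentum are also studied as an effect of large steps and minibatch noise (Andreyev et al., 2026). Ours survive in continuous time.

**Modulated energies.** Our upper bound adapts the modulated energy method (Brenier, 2000; Serfaty, 2020). It weights positions and velocities differently, as in Lazarovici and Pickl (2017).

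## 3 Problem setup

### 3.1 Network architecture

A neuron $\theta=(w_1,w_2)\in\mathbb R^D\times\mathbb R$ computes $\phi(\theta)(x)=w_2\sigma(w_1^Tx)$, and a network of width $n$ averages $n$ neurons. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2$ of the input distribution. With $f_*(x)=\mathbb E[y\mid x]$, the excess risk for the square loss is $R(f)=\frac12\|f-f_*\|^2$.

### 3.2 Training algorithm

Given a fresh sample $(x^k,y^k)$ and the current output $f^k$, SHB with step size $\varepsilon$ and friction $\gamma\ge0$ sets
$$\theta_j^{k+1}=\theta_j^k+(1-\gamma\varepsilon)(\theta_j^k-\theta_j^{k-1})-\varepsilon^2\big(f^k(x^k)-y^k\big)\nabla\phi(\theta_j^k)(x^k).\tag{1}$$
Step $k$ corresponds to time $k\varepsilon$. Letting $\varepsilon\to0$ gives the *particle dynamics*
$$\ddot\theta^n_j+\gamma\dot\theta^n_j=-\langle f^n_t-f_*,\nabla\phi(\theta^n_j)\rangle,\qquad f^n_t=\frac1n\sum_{j=1}^n\phi(\theta_j^n(t)).\tag{2}$$
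Letting also $n\to\infty$ gives the *mean-field ODE*
$$\ddot\theta+\gamma\dot\theta=-\langle f_t-f_*,\nabla\phi(\theta)\rangle,\qquad f_t=\mathbb E\,\phi(\theta(t)).\tag{3}$$
Along (2) and (3), the sum of the risk and the average kinetic energy is nonincreasing. We denote by $\theta_j(t)$ the mean-field neuron started at $\theta^n_j(0)$, and put $\xi_j=\theta_j^n-\theta_j$.

### 3.3 Assumptions

**Assumption 3.1.** For some $K\ge1$:

- **(A1)** $\|\sigma\|_\infty,\|\sigma'\|_\infty,\|\sigma''\|_\infty\le K$, and $|x|,|y|\le K$ almost surely.
- **(A2)** The initial neurons are i.i.d., with $w_1(0)$ being $K^2$-sub-Gaussian and $|w_2(0)|\le K$.
- **(A3)** The initial velocities are zero.

These are the two-layer assumptions of Wu et al., except that they also require a loss with bounded derivative. The difference does not affect our example. Its residuals are uniformly bounded on all trajectories we use, so a Huber loss with a large fixed threshold produces the same trajectories.

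## 4 The example and its mean-field limit

Let $P(u)=u^4\sin(\pi\log_2u)$ for $u>0$ and $P(u)=0$ for $u\le0$. This function is $C^3$ and satisfies $P(2u)=-16P(u)$. Fix a $C^3$ activation with
$$\sigma(u)=\tfrac12+\sqrt{\tfrac14+P(u)}\quad(u\le\tfrac12),\qquad \sigma(u)=\sin u\quad(u\ge1).$$
Then $\sigma=1$ on $(-\infty,0]$. On $(-\infty,\frac12]$ we have $\sigma(\sigma-1)=P$ and $|\sigma-1|\le\frac18$.

For a small constant $\kappa\in(0,\frac12]$, the data distribution is:

| Input | Label | Probability |
|---|---|---|
| $x_0=(\kappa,\sqrt{1-\kappa^2})$ | $0$ | $\kappa^2$ |
| $x_1=(-1,0)$ | $1$ | $\frac{16}{17}(1-\kappa^2)$ |
| $x_2=(-2,0)$ | $1$ | $\frac1{17}(1-\kappa^2)$ |

Define
$$U(z)=\tfrac8{17}(\sigma(z)-1)^2+\tfrac1{34}(\sigma(2z)-1)^2.$$
By Sard's theorem, $U$ has a regular value in $(0,\max_{[0,1/4]}U)$. Let $z_0\in(0,\frac14)$ be the first point where this value is attained. Then $U'(z_0)>0$, and $U(z)<U(z_0)$ for all $z<z_0$.

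The initial law is specified by
$$w_2(0)=1,\qquad w_1(0)^Tx_1=z_0,\qquad w_1(0)^Tx_0=\varphi\sim\mathrm{Unif}[2\pi,4\pi].$$
The problem satisfies Assumption 3.1 and depends on neither $n$ nor $\gamma$. Put
$$v_0=\kappa\sqrt{2(1-\kappa^2)U(z_0)}\in(0,\kappa/8].$$

**Proposition 4.1.** *There are $t_0,\gamma_0>0$ such that the following holds for all small $\kappa$ and all $\gamma\in[0,\gamma_0]$. The solution of (3) is*
$$w_2(t)=1,\qquad w_1(t)=w_1(0)+(z(t)-z_0)x_1,$$
*for a deterministic function $z(t)\le z_0$. For $t\ge t_0$,*
$$z(t)\le-1\qquad\text{and}\qquad R(f_t)=0.$$
*Moreover, $w_1(t)^Tx_0=\varphi+s(t)$ with $s=\kappa(z_0-z)$. The phase velocity $v=\dot s$ equals $v(t_0)e^{-\gamma(t-t_0)}$ for $t\ge t_0$, and $v(t_0)\to v_0$ as $\gamma\to0$.*

The points $x_1,x_2$ only set the neurons in motion, which is needed because of (A3). The identity for $P$ makes their forces on $w_2$ cancel. After $t_0$, the neurons coast, and their contributions at $x_0$ cancel because their phases are uniform.

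## 5 Departure from the mean-field limit

For $0<v<\kappa$, define
$$\lambda(v)=\Big(\frac\kappa2\sqrt{\kappa^2+8v^2}-\frac{\kappa^2}2-v^2\Big)^{1/2},\qquad \Lambda=\int_0^{v_0}\frac{\lambda(v)}v\,dv.\tag{4}$$
Since $0<\lambda(v)<v$, we have $0<\Lambda<v_0$.

**Theorem 5.1.** *Fix a sufficiently small $\kappa$ and consider the problem of Section 4.*

*(i) There is $C$ such that $\mathbb E\,R(f^n_{t_0})\le C/n$ for all $n$ and all $\gamma\in[0,\gamma_0]$.*

*(ii) Let $0<g<2\Lambda$. There are $c,C>0$ such that, uniformly over $0\le\gamma\le g/\log n$,*
$$\mathbb P\big(R(f^n_t)\ge c\ \text{ for some }t\in[c\log n,\,C\log n]\big)\to1\qquad(n\to\infty).$$
*The same holds for the SHB iterates (1), for any step size $\varepsilon\le n^{-C}$.*

*(iii) If $\gamma\log n\to g\in(2\Lambda,\infty)$, then*
$$\sup_{t\ge t_0}R(f_t^n)=n^{-1+2\Lambda/g+o(1)},$$
*where the $o(1)$ term tends to zero in probability.*

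The critical width is therefore $e^{(2\Lambda+o(1))/\gamma}$. The limiting risk gives no sign of this transition, since it vanishes after $t_0$ in both regimes.

The proof is in Appendix C, and its idea is as follows. Let $Z\in\mathbb C$ be the first Fourier coefficient of the phases, weighted by $w_2$, in the frame that moves with the limit. It is zero at infinite width, and initially of order $n^{-1/2}$ at finite width. To first order, the output at $x_0$ is $\operatorname{Im}(Ze^{is})$, and after $t_0$,
$$\ddot Z+\gamma\dot Z=-i\kappa^2e^{-is}\operatorname{Im}(Ze^{is}).$$
For constant $v=\dot s$ and no friction, the growth rates solve
$$1+\frac{\kappa^2}2\left(\frac1{(\lambda+iv)^2}+\frac1{(\lambda-iv)^2}\right)=0.$$
This is the dispersion relation of two cold plasma beams with velocities $\pm v$, and $\lambda(v)$ is its positive root. Geometrically, the zero-risk set $\{(s,Z):\operatorname{Im}(Ze^{is})=0\}$ is a helicoid. The limit travels along its axis, where negative curvature separates nearby geodesics.

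Friction gives $dt=-dv/(\gamma v)$, so the total amplification is about $e^{\Lambda/\gamma}$. A spike occurs when this exceeds $\sqrt n$.

## 6 Convergence to the mean-field limit, uniformly in time

We now return to a general problem.

**Theorem 6.1.** *Let Assumption 3.1 hold, with $\gamma\ge0$ and $T\in(0,\infty]$. Let $\theta$ solve (3) on $[0,T)$. Suppose that, for some $B\ge1$ and some positive nonincreasing $C^1$ function $\mathcal E$, almost surely*
$$|w_2(t)|\le B,\qquad\|f_t-f_*\|^2\le\mathcal E(t),\qquad|\dot\theta(t)|^2\le\mathcal E(t)\qquad(t<T).$$
*Then, with $L=2K^3B$, for every $n$,*
$$\mathbb E\sup_{t<T}\|f^n_t-f_t\|^2\le\frac{L^2\big(1+\sqrt{\mathcal E(0)}\big)}n\exp\Big(4\sqrt L\int_0^T\mathcal E(t)^{1/4}\,dt\Big).\tag{5}$$

The hypotheses concern only the limit, and the bound does not involve $D$. The proof, in Appendix B, uses only the sign of the friction, so it also covers time-dependent friction.

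## 7 Consequences: Required width and sharpness

**Corollary 7.1.** *Let Assumption 3.1 hold.*

*(i) If $\gamma>0$ is fixed and $R(f_t)=O(t^{-p})$ with $p>4$, then $\mathbb E\sup_{t\ge0}\|f^n_t-f_t\|^2=O(1/n)$.*

*(ii) Suppose that $|w_2(t)|\le A$ and $\|f_t-f_*\|\le Ae^{-t/A}$ for all $t$, where $A\ge1$. If $0<\gamma\le1/(2A)$, then*
$$\mathbb E\sup_{t\ge0}\|f^n_t-f_t\|^2\le e^{C/\gamma}/n,\qquad C=C(K,A).$$

*(iii) The problem of Section 4 satisfies the two bounds assumed in (ii) with one $A$ for all $\gamma\le\gamma_0$. For some constants $c,n_0>0$, it has $\mathbb E\sup_{t\ge0}\|f^n_t-f_t\|^2\ge c$ whenever $n_0\le n\le e^{\Lambda/\gamma}$.*

Thus fast fitting removes the dependence on the time horizon, but leaves an exponential dependence on $1/\gamma$. The example also limits the form of any improved estimate.

**Corollary 7.2.**

*(i) On the problem of Section 4, any constant valid in Theorem 5.1 of Wu et al. (2022) satisfies $K(\gamma,T)\ge e^{c\min\{T,1/\gamma\}}$ once this minimum is large.*

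*(ii) Theorem 6.1 is false without the hypothesis on $|\dot\theta|$.*

*(iii) For no $q>1/4$ can the right side of (5) be replaced by $Cn^{-1}\exp(C\int_0^T\mathcal E^q\,dt)$, with $C$ depending only on $q$, $K$, $B$ and an upper bound for $\mathcal E(0)$.*

## 8 Discussion and future directions

Under gradient flow, sampling errors grow only while the limit has a residual. Under momentum, they can grow for as long as the limit moves. Three questions remain.

**Standard activations.** Our activation was built to oscillate along the whole coasting path. We do not know whether a fixed problem with a sigmoid or ReLU activation can require width exponential in $1/\gamma$.

**After the spike.** We follow the instability until the risk reaches a small constant. We do not determine its later size, or the solution eventually selected.

**Larger steps.** The spike is proved for SHB with polynomially small steps, and the infinite-horizon upper bounds are proved for the particle dynamics. Step sizes independent of $n$ are not covered.

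---

**Organization of the appendix.** Appendix A solves the mean-field ODE of the example. Appendix B proves the upper bound, which is reused in the proof of Theorem 5.1 in Appendix C. Appendix D proves the corollaries.

## A The mean-field limit of the example

*Proof of Proposition 4.1.* Let $z$ solve
$$\ddot z+\gamma\dot z=-(1-\kappa^2)U'(z),\qquad z(0)=z_0,\quad\dot z(0)=0.$$
The energy $\frac12\dot z^2+(1-\kappa^2)U(z)$ is nonincreasing and $U'(z_0)>0$. Hence $z\le z_0<\frac14$ at all times.

We check that the stated trajectory solves (3). Since $x_0^Tx_1=-\kappa$, we have $w_1^Tx_0=\varphi+s\ge2\pi$. Thus $f_t(x_0)=\mathbb E\sin(\varphi+s)=0$, and $x_0$ exerts no force. The other outputs are $\sigma(z)$ and $\sigma(2z)$. The force on $w_2$ is therefore
$$-\frac{1-\kappa^2}{17}\big(16P(z)+P(2z)\big)=0,$$
and the force on $w_1$ is $-(1-\kappa^2)U'(z)x_1$, as required. Any solution has bounded residuals, by the energy inequality, and so also solves the equation for a Huber loss. That equation has a unique solution (Wu et al., 2022, Theorem 4.1).

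For $\kappa=\gamma=0$ we have $\ddot z(0)<0$ and $\dot z^2=2(U(z_0)-U(z))$. The right side is positive for $z<z_0$ and constant for $z\le0$. So $z$ decreases to $-\infty$, and we define $t_0$ by $z(t_0)=-2$.

By continuous dependence, $z(t_0)\le-1$ and $\dot z(t_0)<0$ for all small $\kappa,\gamma$. From then on $U'(z)=0$, so $\dot z$ decays at rate $\gamma$ and all three labels are fitted. For $\gamma=0$, conservation of energy gives $v(t_0)=v_0$. Continuity in $\gamma$ completes the proof. ∎

## B The upper bound

*Proof of Theorem 6.1.* If $|w_2|\le B$, then (A1) gives, for every $\theta'$ and almost every input,
$$|\phi(\theta)|\le L,\qquad|\nabla\phi(\theta)|\le L,\qquad|\nabla\phi(\theta')-\nabla\phi(\theta)|\le L|\theta'-\theta|.$$
No bound on $w_2'$ is needed, because
$$w_2'\sigma'(u')-w_2\sigma'(u)=(w_2'-w_2)\sigma'(u')+w_2\big(\sigma'(u')-\sigma'(u)\big).$$

Put $h=L\sqrt{\mathcal E}$, $\Delta=f^n_t-f_t$ and $|\xi|_n^2=\frac1n\sum_j|\xi_j|^2$. Define
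$$\mathcal M=|\dot\xi|_n^2+\|\Delta\|^2+h|\xi|_n^2.$$
With $G_j=\nabla\phi(\theta^n_j)-\nabla\phi(\theta_j)$, equations (2) and (3) give
$$\ddot\xi_j+\gamma\dot\xi_j=-\langle\Delta,\nabla\phi(\theta_j^n)\rangle-\langle f_t-f_*,G_j\rangle,$$
$$\dot\Delta=\frac1n\sum_j\nabla\phi(\theta^n_j)\cdot\dot\xi_j+\frac1n\sum_jG_j\cdot\dot\theta_j+e_t,$$
where $e_t=\frac1n\sum_j\nabla\phi(\theta_j)\cdot\dot\theta_j-\dot f_t$. The $\theta_j$ are i.i.d., so
$$\mathbb E\|e_t\|^2\le h(t)^2/n,\qquad\mathbb E\,\mathcal M(0)\le L^2/n.\tag{6}$$

When we differentiate $\mathcal M$, the first terms on the right sides of the two evolution equations cancel exactly. Using $\gamma\ge0$ and $\dot h\le0$, we get
$$\tfrac12\dot{\mathcal M}\le2h|\xi|_n|\dot\xi|_n+h|\xi|_n\|\Delta\|+\|e_t\|\|\Delta\|\le\tfrac32\sqrt h\,\mathcal M+\|e_t\|\sqrt{\mathcal M}.$$
Hence, for $t'\le t$,
$$\sqrt{\mathcal M(t)}\le\exp\Big(\frac32\int_{t'}^t\sqrt h\,d\tau\Big)\Big(\sqrt{\mathcal M(t')}+\int_{t'}^t\|e_\tau\|\,d\tau\Big).\tag{7}$$
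This inequality uses the hypotheses only on $[t',t]$.

Let $I=\int_0^T\sqrt h\,dt$. Then $\int_0^Th\,dt\le\sqrt{h(0)}\,I$. By (6), (7) and Minkowski's inequality,
$$n\,\mathbb E\sup_{t<T}\mathcal M\le\big(L+\sqrt{h(0)}\,I\big)^2e^{3I}\le\big(L^2+h(0)\big)(1+I^2)e^{3I}.$$
Since $1+I^2\le e^I$ and $L\ge1$, this proves (5). ∎

## C The instability

We work in slightly greater generality and multiply the force on $w_2$ by a constant $m\in[0,1]$. The limit is unchanged, since this force vanishes there. Theorem 5.1 is the case $m=1$, and the other values are needed only for Corollary 7.2(iii).

Put $\omega^2=\kappa^2(1+m)/2$. In this appendix, $\lambda$ and $\Lambda$ are given by (4) with $\omega$ in place of $\kappa$ and the same $v_0$. Note that $2v_0<\omega$. Constants never depend on $n$, $\gamma$, $t$ or $j$.

### C.1 Notation and the linearized system

Write $\xi_j=(d_j,\alpha_j)\in\mathbb R^2\times\mathbb R$, and let a bar denote an average over $j$. Define
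$$\zeta_k=\frac1n\sum_je^{ik\varphi_j},\qquad\delta_n=|\zeta_1|+|\zeta_2|,\qquad\rho=\delta_n+\max_j\big(|\xi_j|+|\dot\xi_j|\big).$$
Then $\mathbb E\delta_n^2\le4/n$. Define $Z\in\mathbb C$ and $Y\in\mathbb R^4$ by
$$Z=\frac1n\sum_j\big(1+\alpha_j+i\,d_j^Tx_0\big)e^{i\varphi_j},\qquad Y_1+iY_2=Ze^{is},\qquad Y_3+iY_4=\dot Ze^{is}/\kappa.$$
In particular, $|Y|=O(\rho)$. Let $F=f_t^n(x_0)$ and $\psi(u)=(x_0\cos u,\,m\sin u)$.

While $\max_j|\xi_j|\le\frac12$, all preactivations at $x_0$ lie where $\sigma=\sin$. Taylor expansion then gives
$$F=Y_2+O(\rho^2),\tag{8}$$
and shows that $x_0$ exerts on neuron $j$ the force
$$-\kappa^2F\big(\psi(\varphi_j+s)+O(\rho)\big).\tag{9}$$
Writing sine and cosine as exponentials, we also have
$$\frac1n\sum_je^{i\varphi_j}\psi(\varphi_j+s)=\tfrac12e^{-is}(x_0,\,im)+O(\delta_n).\tag{10}$$

After $t_0$, the vector $Y$ will be governed by
$$M(v)=\begin{pmatrix}0&-v&\kappa&0\\v&0&0&\kappa\\0&0&0&-v\\0&-\omega^2/\kappa&v&0\end{pmatrix}.$$

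**Lemma C.1.** *For $0<v<\omega$, the eigenvalues of $M(v)$ are $\pm\lambda(v)$ and $\pm i\mu(v)$, with $\mu(v)>0$. For the eigenvalue $\lambda(v)$, left eigenvectors have nonzero first entry and right eigenvectors have nonzero second entry.*

*Proof.* The characteristic polynomial is $(X^2+v^2)^2+\omega^2(X^2-v^2)$. As a quadratic in $X^2$, it has negative constant term. It thus has one negative root and one positive root, and the latter is $\lambda(v)^2$.

Suppose $\ell M=\lambda\ell$ and $\ell_1=0$. The first three columns give in turn $\ell_2=0$, $\ell_4=0$ and $\ell_3=0$.

Suppose $MY=\lambda Y$ and $Y_2=0$. The last two rows give $Y_3=Y_4=0$, and the first gives $Y_1=0$. ∎

Let $\ell(v)$ be a unit left eigenvector for $\lambda(v)$, chosen continuously in $v$.

### C.2 The network up to time $t_0$

**Lemma C.2.** *If $\kappa$ is small enough, the following holds for every $m\in[0,1]$.*

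*(a) For $\gamma\le\gamma_0$ and $t\le t_0$, we have $\max_j|\xi_j|\le\frac12$ and $\rho\le C\delta_n$.*

*(b) If $n\to\infty$ and $\gamma\to0$, then $\sqrt n\,\ell(v(t_0))\cdot Y(t_0)$ converges in law to a nondegenerate Gaussian.*

*Proof.* (a) Insert the mean-field neurons $\theta_j$ into (2). Their average outputs at $x_1,x_2$ agree exactly with the limit, and the one at $x_0$ is at most $|\zeta_1|$ in absolute value. So they solve (2) up to an error $C\kappa^2|\zeta_1|$.

Where all $|w_2|\le2$, the force is Lipschitz for the maximum norm over neurons, uniformly in $n,\kappa,m$. Gronwall's lemma gives
$$\max_j\big(|\xi_j|+|\dot\xi_j|\big)\le C\kappa^2|\zeta_1|\qquad(t\le t_0),$$
with $C$ independent of $\kappa$ and $m$. Since $|\zeta_1|\le1$, this is at most $\frac12$ for small $\kappa$, so the region is never left.

(b) All mean-field neurons share the same $w_2$ and the same preactivations at $x_1,x_2$. Since $\sigma\in C^3$, part (a) and (8)–(9) give
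$$\ddot\xi_j+\gamma\dot\xi_j=A_1(t)\xi_j+A_2(t)\bar\xi-\kappa^2Y_2\,\psi(\varphi_j+s)+O(\delta_n^2).$$
The real matrices $A_1,A_2$ are deterministic, independent of $j$, continuous in $\gamma$, and bounded uniformly in $\kappa,m$.

Let $\Xi=\frac1n\sum_j\xi_je^{i\varphi_j}$. Multiply the last equation by $e^{i\varphi_j}$ and average. The second term becomes $A_2\bar\xi\zeta_1=O(\delta_n^2)$, and (10) gives
$$\ddot\Xi+\gamma\dot\Xi=A_1\Xi-\frac{\kappa^2}2e^{-is}\operatorname{Im}(Ze^{is})\,(x_0,\,im)+O(\delta_n^2),\qquad\Xi(0)=\dot\Xi(0)=0.$$
Here $Z-\zeta_1$ is a linear function of $\Xi$. Without the error term, this is a deterministic real-linear system whose forcing is linear in $\zeta_1$ and of size $O(\kappa^2|\zeta_1|)$. Its solution and the derivative of its solution have that size too, uniformly in $\kappa,m$. Therefore
$$Y(t_0)=\mathcal L_\gamma\zeta_1+O(\delta_n^2),$$
where $\mathcal L_\gamma:\mathbb C\to\mathbb R^4$ is real-linear and continuous in $\gamma$. At $\gamma=0$, it satisfies
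$$\mathcal L_0\big(e^{-is(t_0)}\big)=(1,0,0,0)+O(\kappa),$$
again with a constant independent of $\kappa,m$.

The matrix $M(v_0)/\kappa$ depends only on $(v_0/\kappa,m)$, which stays in a compact subset of $(0,\frac18]\times[0,1]$. By Lemma C.1, $|\ell_1(v_0)|$ is bounded below uniformly in $\kappa,m$. So the functional $\ell(v_0)\cdot\mathcal L_0$ is nonzero for small $\kappa$.

Finally, $\sqrt n\,\zeta_1$ converges to an isotropic Gaussian in $\mathbb C$, and $\sqrt n\,\delta_n^2\to0$ in probability. ∎

We now fix such a $\kappa$ and let $\gamma=\gamma_n\to0$. By the lemma, the events
$$\Omega_H=\big\{\delta_n\le Hn^{-1/2},\ \ |\ell(v(t_0))\cdot Y(t_0)|\ge H^{-1}n^{-1/2}\big\}$$
satisfy $\lim_{H\to\infty}\liminf_n\mathbb P(\Omega_H)=1$.

### C.3 The network after time $t_0$

Fix $v_1\in(0,v_0)$. Let $t_1>t_0$ be the time at which $v(t_1)=v_1$, with $t_1=\infty$ if $\gamma=0$. Constants in this subsection may depend on $v_1$ and $m$. They depend on $H$ only where indicated.

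**Proposition C.3.** *There are $\rho_0\in(0,\frac12]$ and $c>0$ with the following property. Let $t_*$ be the smaller of $t_1$ and the first time after $t_0$ at which $\rho=\rho_0$. For each $H$ there is $T_H$ such that, on $\Omega_H$ and for large $n$,*
$$\log\rho(t)=-\tfrac12\log n+\int_{t_0}^t\lambda(v(\tau))\,d\tau+O_H(1)\qquad(t_0\le t\le t_*),\tag{11}$$
$$|F(t)|\ge c\rho(t)\qquad(t_0+T_H\le t\le t_*).\tag{12}$$

*Proof.* All estimates are on $[t_0,t_*]$, and inequalities for derivatives of norms hold almost everywhere.

*Step 1: the unstable coordinate.* The preactivations at $x_1,x_2$ are negative. These two points therefore exert no force on $w_1$, and the force $-m(1-\kappa^2)\bar\alpha$ on each $w_2$. The latter contributes $O(|\bar\alpha\zeta_1|)=O(\rho^2)$ to the equation for $Z$. By (8)–(10),
$$\ddot Z+\gamma\dot Z=-i\omega^2e^{-is}Y_2+O(\rho^2),$$
and hence
$$\dot Y=M(v)Y+O(\gamma\rho+\rho^2).$$

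For large $n$, the velocity $v$ lies in $[v_1,2v_0]$. On this interval the eigenvalues are simple, so there is a smooth real matrix $S(v)$ with
$$S^{-1}MS=\operatorname{diag}\Big(\lambda,\,-\lambda,\begin{pmatrix}0&-\mu\\\mu&0\end{pmatrix}\Big).$$
We normalize the first row of $S^{-1}$ to be $\ell$, and write $S^{-1}Y=(u,u^\perp)\in\mathbb R\times\mathbb R^3$. Since $\dot v=-\gamma v$,
$$|\dot u-\lambda u|\le C(\gamma\rho+\rho^2),\qquad\frac d{dt}|u^\perp|\le C(\gamma\rho+\rho^2).\tag{13}$$
Moreover, (8) gives
$$F=S_{21}(v)\,u+O(|u^\perp|+\rho^2),\tag{14}$$
and $|S_{21}|$ is bounded below by Lemma C.1.

*Step 2: the individual neurons.* Let $\lambda_1=\min_{[v_1,2v_0]}\lambda>0$. Each of the quantities $\chi=d_j$, $\chi=\alpha_j-\bar\alpha$ and $\chi=\bar\alpha$ solves
$$\ddot\chi+\gamma\dot\chi+k\chi=O(|F|),\qquad k\in\{0,\,m(1-\kappa^2)\}.$$
Direct differentiation shows that $N_\chi=\big(|\dot\chi|^2+(k+\lambda_1^2/4)|\chi|^2\big)^{1/2}$ satisfies
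$$\dot N_\chi\le\tfrac{\lambda_1}4N_\chi+C|F|.$$
The same inequality holds for $N=\delta_n+\max_\chi N_\chi$, and $N\asymp\rho$.

For $a\in(0,1)$ to be chosen, put $b=|u^\perp|+aN$. Then $b\asymp\rho$ and $|u|=O(b)$, with constants depending on $a$. Combining the bound for $N$ with (13) and (14), we get
$$\begin{aligned}\dot b&\le\tfrac{\lambda_1}4b+C_1a(|u|+b)+C_a(\gamma+b)b,\\|\dot u-\lambda u|&\le C_a(\gamma+b)b,\\|F|&\ge|u|/C_1-C_1b-C_ab^2,\end{aligned}\tag{15}$$
where $C_1\ge1$ does not depend on $a$.

*Step 3: an attracting cone.* Put $r_*=1/(4C_1^2)$, and choose $a$ with $C_1a\le\lambda_1r_*/4$. Then choose $\rho_0$ so that $\rho\le\rho_0$ implies $C_ab\le\min\{1,\lambda_1/32\}$. These choices do not depend on $H$.

Let $r=b/|u|$. Whenever
$$C_a(\gamma+b)(1+r)\le\lambda_1/8,\tag{16}$$
the first two lines of (15) give
$$\dot r\le-\frac{\lambda_1}2\Big(r-\frac{r_*}2\Big),\qquad\Big|\frac d{dt}\log|u|-\lambda\Big|\le C_a(\gamma+b)r\le\frac{\lambda_1}8.\tag{17}$$

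On $\Omega_H$ we have $b(t_0)=O_H(n^{-1/2})$ and $r(t_0)\le CH^2$. Since $\dot b\le Cb$, the bound $b=O_H(n^{-1/2})$ persists on any interval of fixed length. On such an interval, for large $n$, condition (16) holds as long as $r\le CH^2+1$. By (17), $r$ stays below this level and falls below $r_*$ within a time $T_H$.

For large $n$, condition (16) holds whenever $r\le1$, by the choice of $\rho_0$. Hence $r\le r_*$ on $[t_0+T_H,t_*]$. On that interval, the last line of (15) gives
$$|F|\ge|u|/C_1-2C_1b\ge|u|/(2C_1)\ge c\rho,$$
which is (12).

*Step 4: the growth rate.* On $[t_0,t_*]$, the function $|u|$ is bounded and grows at rate at least $\lambda_1/2$, while $r=O_H(1)$. Hence $\int b\,dt=O_H(1)$. Also $\int\gamma\,dt\le\log(2v_0/v_1)$. Integrating the second part of (17) gives (11) with $|u|$ in place of $\rho$. This suffices, because $\log(\rho/|u|)=O_H(1)$. ∎

### C.4 Proof of Theorem 5.1

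For $t\ge t_0$ and $\max_j|\xi_j|\le\frac12$, the risk is
$$R(f_t^n)=\frac{\kappa^2}2F^2+\frac{1-\kappa^2}2\bar\alpha^2=O(\rho^2).\tag{18}$$
Part (i) follows from (18) and Lemma C.2(a).

For the other parts, put $\Lambda_1=\int_{v_1}^{v_0}\lambda(v)\,dv/v$. Changing variables gives
$$\int_{t_0}^{t_1}\lambda(v(\tau))\,d\tau=\frac{\Lambda_1+o(1)}\gamma,\tag{19}$$
where the integral is infinite if $\gamma=0$. It suffices to argue on $\Omega_H$ and then let $H\to\infty$.

*Part (ii), particle dynamics.* Take any sequence $\gamma_n\le g/\log n$, and choose $v_1$ with $2\Lambda_1>g$. If $\rho$ stayed below $\rho_0$ until $t_1$, then (11) would bound the integral in (19) by $\frac12\log n+O_H(1)$. This is impossible for large $n$.

So $\rho(t_*)=\rho_0$. By (11), $t_*$ lies between two constant multiples of $\log n$. By (12) and (18),
$$R(f^n_{t_*})\ge\kappa^2c^2\rho_0^2/2.$$
None of these constants depends on $H$ or on the sequence, which gives the claimed uniformity. The argument holds for every $m\in[0,1]$.

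*Part (ii), SHB.* Condition on the initialization, which determines $t_*$. With $V^k=(\theta^k-\theta^{k-1})/\varepsilon$, iteration (1) reads
$$V^{k+1}=V^k+\varepsilon\big(-\gamma V^k+\Gamma(\theta^k;x^k,y^k)\big),\qquad\theta^{k+1}=\theta^k+\varepsilon V^{k+1},$$
where $\Gamma$ is the force from one sample. Where all $|w_2|\le2$, this force is bounded and Lipschitz in the maximum norm, uniformly in $n$.

Up to $t_*$, the solution of (2) has $|w_2|\le\frac32$ and bounded velocities. At times $k\varepsilon$, it satisfies the same recursion with $\mathbb E\Gamma$ in place of $\Gamma$, up to $O(\varepsilon^2)$ per step. The sums
$$\varepsilon\sum_{l<k}\Big(\Gamma\big(\theta^n(l\varepsilon);x^l,y^l\big)-\mathbb E\,\Gamma\big(\theta^n(l\varepsilon);x,y\big)\Big)$$
have independent, bounded, centered terms. By the maximal Hoeffding inequality and a union bound over the $3n$ coordinates, they are $O(\sqrt\varepsilon\log n)$ for all $k\le t_*/\varepsilon$, with probability at least $1-1/n$.

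The discrete Gronwall lemma then bounds the distance between the two trajectories by $Ce^{Ct_*}\sqrt\varepsilon\log n$, as long as SHB stays in the region $|w_2|\le2$. Since $t_*=O(\log n)$, this is at most $1/n$ when $\varepsilon\le n^{-C}$ with $C$ large. So SHB stays in the region, and its risk at step $\lfloor t_*/\varepsilon\rfloor$ is $R(f^n_{t_*})+o(1)$.

*Part (iii).* Let $v_1\in(0,v_0)$ be arbitrary. Now $\Lambda_1/g<\frac12$, so (11) and (19) show that $t_*=t_1$ for large $n$. Together with (12) and (18), they give
$$\sup_{t_0\le t\le t_1}R(f^n_t)=n^{-1+2\Lambda_1/g+o(1)}.\tag{20}$$

After $t_1$, the limit has zero residual and its neurons have speed $v(t)/\kappa$. We may therefore apply (7) from time $t_1$, with $B=1$ and $h=Lv/\kappa$. Here
$$\mathcal M(t_1)=O(\rho(t_1)^2),\qquad\int_{t_1}^\infty\sqrt h\,dt=\frac{2\sqrt{Lv_1/\kappa}}\gamma,\qquad\mathbb E\int_{t_1}^\infty\|e_t\|\,dt\le\frac C{\gamma\sqrt n}.$$
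By Markov's inequality, with probability tending to one,
$$\sup_{t\ge t_1}R(f^n_t)\le n^{-1+(2\Lambda_1+6\sqrt{Lv_1/\kappa})/g+o(1)}.\tag{21}$$
The constants $L$ and $\kappa$ do not depend on $v_1$. Letting $v_1\to0$ in (20) and (21) proves the claim. ∎

## D Proofs of the corollaries

*Proof of Corollary 7.1.* Put $J(t)=\int_0^te^{-\gamma(t-\tau)}\|f_\tau-f_*\|\,d\tau$. Equation (3) gives $|\dot w_2|\le KJ$. If $|w_2|\le B$, it also gives $|\dot\theta|\le LJ$.

(i) Here $J=O((1+t)^{-p/2})$ is integrable, so $w_2$ is bounded. Apply Theorem 6.1 with $\mathcal E=C(1+t)^{-p}$.

(ii) Here $J\le2A^2e^{-\gamma t}$. Apply Theorem 6.1 with $B=A$ and $\mathcal E=4L^2A^4e^{-2\gamma t}$.

(iii) By Proposition 4.1, $w_2=1$, and the limiting risk is bounded and vanishes after $t_0$. The lower bound is Theorem 5.1(ii) with $g=\Lambda$. ∎

*Proof of Corollary 7.2.* (i) The cited theorem states that, with probability at least $1-e^{-\delta^2}$, the largest distance up to time $T$ between an SHB neuron and its mean-field counterpart is at most
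$$K(\gamma,T)\left(\frac{\sqrt{\log n}+\delta}{\sqrt n}+\sqrt\varepsilon\big(\sqrt{D+\log n}+\delta\big)\right).$$
Take $\delta=1$, $n=\lfloor e^{c'\min\{T,1/\gamma\}}\rfloor$ with $c'$ small, and $\varepsilon=n^{-C}$ with $C$ large. By Theorem 5.1(ii), with probability close to one, the SHB risk exceeds a constant at some time in $[t_0,T]$. At that time, the average of the mean-field neurons has risk at most $|\zeta_1|^2$. So the distance exceeds a constant too, and $K(\gamma,T)\ge c\sqrt{n/\log n}$.

(ii) Without the hypothesis on the speed, $\mathcal E=Ce^{-t}$ would be admissible in the example for all $\gamma\le\gamma_0$. Then (5) would be $O(1/n)$ uniformly in $\gamma$, contradicting Theorem 5.1(ii).

(iii) For $\eta\in(0,1]$, modify the example as follows. Use the activation $\eta^2\sigma(\cdot/\eta)$, multiply the labels by $\eta^2$ and $w_1(0)$ by $\eta$, and use the friction $\eta\gamma$. Assumption 3.1 holds with the same $K$.

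In the variables $(w_1/\eta,w_2)$ and the time $\eta t$, this is the system of Appendix C with friction $\gamma$ and $m=\eta^2$. Its risk and the squared speed of its limiting neurons are multiplied by $\eta^4$. Thus the hypotheses of Theorem 6.1 hold with $B=1$ and $\mathcal E(t)=C\eta^4e^{-2\eta\gamma t}$, where $C$ is independent of $\eta$ and $\gamma$. In particular,
$$\int_0^\infty\mathcal E^q\,dt=O(\eta^{4q-1}/\gamma).$$

The constant $\Lambda$ is positive and continuous in $m\in[0,1]$, so it has a minimum $\Lambda_*>0$. Take $\gamma=\Lambda_*/\log n$. The proposed bound is then $Cn^{-1+O(\eta^{4q-1})}$, which tends to zero for a small fixed $\eta$. But the proof of Theorem 5.1(ii), with $m=\eta^2$, shows that the output error reaches a positive constant with probability tending to one. This is a contradiction. ∎
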